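\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{myfact}{Fact}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimax Regret of Combinatorial Multi-Armed Bandits\\
with Nonlinear Smoothness and Probabilistically Triggered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Wang, Yuan and Wang showed that the CUCB algorithm has regret $\tilde O(\gamma (m/p)^{\omega/2}n^{1-\omega/2})$ on combinatorial multi-armed bandits with $m$ base arms, horizon $n$, triggering probabilities at least $p$, and monotone rewards with smoothness function $\gamma x^\omega$. They asked whether this is tight for $\omega<1$. We answer the question by determining the minimax regret, up to logarithmic factors, for every concave smoothness function.

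The bound is tight for algorithms that, like CUCB, ignore the rewards they receive. When rewards are bounded and observed, the answer depends on the number $K$ of means on which one expected reward depends. The bound remains tight while it is below $\sqrt{m^Kn}$. Beyond that point it can be improved polynomially, and the optimal exponent of $n$ is
\[
\frac12+\frac{1-\omega}{2}\cdot\frac{d}{d+2\omega}.
\]
Here $d=K$ if the offline oracle returns only a super arm, and $d=K-1$ if it also returns the objective value. Full knowledge of the reward function gives no further gain. For Lipschitz rewards and small $p$, the same theorems replace the factor $p^{-1/2}$ by $p^{-d/(2d+4)}$. The lower bounds hold with exact oracles, and the matching algorithm works with approximation oracles.
\end{abstract}

\paragraph{keywords:}
combinatorial multi-armed bandit, minimax lower bound, bounded smoothness, probabilistically triggered arms, offline oracle.

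\section{Introduction}

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a \emph{super arm}, which triggers some of $m$ \emph{base arms} and reveals their random outcomes. The expected reward of a super arm is a function of the unknown means of the base arms. The learner wants small \emph{regret}, that is, a small loss in total reward relative to what it could earn if it knew the means.

The framework of \citet{CWYW16} asks only that the expected reward be monotone in the means, and that an error of $u$ in every mean change it by at most $f(u)$. Their algorithm CUCB passes upper confidence bounds on the means to an offline oracle and plays the answer. Suppose that every arm which a super arm can trigger is triggered with probability at least $p$. Over $n$ rounds, the relevant means are then learned to accuracy about $\eps=\sqrt{m/(pn)}$, and for $f(u)=\gamma u^\omega$ their Theorem~2 gives regret about $nf(\eps)$. They close with two questions about this bound: whether it is tight for $\omega<1$, and whether the dependence on $p$ is necessary. \citet{WC17} showed that the dependence on $p$ is necessary if a single reward may be as large as $1/p$. We know of no answer to the first question.

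To see what is at stake, consider a sender who chooses $K$ out of $m$ links, and a transmission rate for each. The chance that a packet arrives falls steeply once some rate exceeds the quality of its link. After each attempt the sender gets noisy measurements of the $K$ links, and also learns whether the packet arrived. CUCB uses only the measurements. Yet a steep reward function, which makes measurement errors expensive, also makes the reward informative. Two quality vectors at distance $u$ take about $u^{-2}$ measurements to separate. If they change a bounded reward by $u^\omega$, then about $u^{-2\omega}$ rewards suffice.

For this reason the usual lower bound, with a small number of competing environments, cannot give the exponent $1-\omega/2$ for bounded rewards. A hard instance needs many environments, each with its own good super arm, inside a box of side $\eps$. Smoothness limits how closely they can be packed, and monotonicity limits how they can be arranged.

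In this paper we show that this packing problem determines the minimax regret. Let each expected reward depend on at most $K$ means, and let $\delta$ be the largest number in $(0,\eps]$ such that
\[
n f(\delta)^2\le m^K(\eps/\delta)^d .
\]
The right side counts the environments that the outcomes cannot separate. The left side counts the super arms whose rewards can be tested to accuracy $f(\delta)$ in $n$ rounds. We prove that the minimax regret is $nf(\delta)$ up to logarithmic factors. The dimension $d$ is $K$ for the oracle of \citet{CWYW16}. It falls to $K-1$ when the oracle also reports the value of its answer, because the learner can then treat a whole increasing chain of mean vectors as one option.

In summary, our contributions are:
(a) lower bounds for both kinds of oracle, for all $m$, $n$, $K$, $p$ and all concave $f$;
(b) an algorithm that matches them up to logarithmic factors, with any approximation oracle of the corresponding kind;
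(c) a description of exactly when the bound of CUCB is optimal, which settles the question on $\omega<1$ and gives the dependence on $p$ for bounded rewards; and
(d) a realization of the hard instances in which super arms are distinct sets and the reward is a fixed $0$-$1$ function of the observed outcomes.

\paragraph{Related work.}
CUCB was introduced by \citet{CWY13} and extended to triggered arms by \citet{CWYW16}. For linear rewards, \citet{KWAS15} prove nearly matching upper and lower bounds, and \citet{YWLL25} remove the logarithm of the horizon from the upper bound. The closest lower bounds to ours are those of \citet{WC17}, mentioned above, and of \citet{MM20}, who treat general differentiable reward functions. In all of these works the minimax lower bound grows as $\sqrt n$. For independent base arms and a known reward function, regret $\tilde O(\sqrt n)$ can be obtained under structural conditions by learning the entire distribution of each arm \citep{CHL16,HKS26}. Like \citet{CWYW16}, we allow dependent arms.

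\citet{ATS15} study bandits whose rewards are invertible H\"older functions of one shared scalar. Their greedy policy plugs in an estimate of that scalar, and its regret has the same form as that of CUCB. Exponents that depend on a dimension are familiar from Lipschitz bandits \citep{K04,KSU08}, where only rewards are observed. The rate $\sqrt{m^Kn}$ appears for adversarial combinatorial bandits with nonlinear rewards \citep{HWC21}. Our rates come from having both kinds of feedback at once.

Several of our tools are standard. Hiding one good action among many and averaging the divergence goes back to \citet{ACFS02}, and was used with packings by \citet{KL03} and \citet{K04}. The duality between chains and antichains is that of \citet{D50}. Testing options against a target reward is related to bandits with a known optimal value \citep{BPR13} and to the elimination tests of \citet{PDGB20}. Section~\ref{sec:strict} uses parity secret sharing.

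\paragraph{Paper organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the lower bounds and the matching algorithm, and then proves both theorems. Section~\ref{sec:app} applies them to the two questions above and to the most restrictive form of the model. Section~\ref{sec:conclude} lists what remains open.

\section{CMAB Framework with Observed Rewards}\label{sec:model}

Throughout, $m\ge4$, $n\ge2$, $K\in[m]$, $p\in(0,1]$ and $\lambda=\ln(mn)$, so that $\lambda>2$. Vectors are compared coordinatewise.

An instance has $m$ base arms with an unknown mean vector $\mu\in[0,1]^m$, and a finite set $\calS$ of super arms. Each $S\in\calS$ has a \emph{triggering set} $\tilde S\subseteq[m]$ and an expected reward $r_x(S)\in[0,1]$, defined for every $x\in[0,1]^m$. Let $\opt_x=\max_{S}r_x(S)$. When $S$ is played in round $t$, the feedback is drawn independently of the past, subject to three conditions.
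\begin{itemize}
\item Only arms in $\tilde S$ are triggered, each with probability at least $p$.
\item Given that arm $i$ is triggered, its outcome lies in $[0,1]$ and has mean $\mu_i$.
\item The reward $R_t$ lies in $[0,1]$ and has mean $r_\mu(S)$.
\end{itemize}
Within a round, the dependence is otherwise arbitrary. The learner sees the triggered arms, their outcomes and the reward. It also knows the triggering set of the super arm it has played, which is automatic when $p=1$.

Different super arms may use the same base arms, as in \citet[Section~4.2]{CWYW16} and \citet{WC17}. Section~\ref{sec:strict} shows that, given logarithmically many spare arms, our lower bounds need neither this freedom nor a reward drawn separately from the outcomes.

\begin{mydef}[Admissible instance]
Let $f:[0,\infty)\to[0,1]$ be continuous, concave, nondecreasing and not identically zero, with $f(0)=0$. An instance is \emph{admissible} if the following hold for all $S$, $x$ and $y$.
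\begin{itemize}
\item {\bf Monotonicity.} If $x\le y$, then $r_x(S)\le r_y(S)$.
\item {\bf Bounded smoothness.} $|r_x(S)-r_y(S)|\le f(\max_{i\in\tilde S}|x_i-y_i|)$.
\item {\bf Arity $K$.} The function $x\mapsto r_x(S)$ depends on at most $K$ coordinates.
\end{itemize}
\end{mydef}

The first two conditions are those of \citet{CWYW16}. The third only names a parameter, since it always holds with $K=m$, or with any upper bound on the sizes $|\tilde S|$. Because rewards lie in $[0,1]$, the function $\gamma u^\omega$ with $\omega\le1$ is covered by taking $f(u)=\min\{1,\gamma u^\omega\}$. Concavity gives
\begin{equation}\label{eq:concave}
f(cu)\le cf(u)\ \text{ for } c\ge1,\qquad |f(u)-f(v)|\le f(|u-v|).
\end{equation}

\begin{mydef}[Plain and valued oracles]
On input $x\in[0,1]^m$, a \emph{plain $(\alpha,\beta)$-oracle} returns a super arm $S$ such that $r_x(S)\ge\alpha\,\opt_x$ with probability at least $\beta$, conditionally on the past. A \emph{valued $\alpha$-oracle} always returns such an $S$, together with the number $r_x(S)$. For a valued oracle we set $\beta=1$. An oracle is \emph{exact} if $\alpha=\beta=1$.
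\end{mydef}

\begin{mydef}[Regret]
The regret of an algorithm that plays $S_1,\dots,S_n$ is
\[
Reg(n)=n\alpha\beta\,\opt_\mu-\E\Big[\sum_{t=1}^n r_\mu(S_t)\Big].
\]
\end{mydef}

Algorithms may be randomized and may depend on $m,n,K,p$ and $f$. Unless stated otherwise, they learn about the functions $r_x(S)$ only through the oracle and the feedback.

\section{Minimax Regret of CMAB}\label{sec:main}

\begin{mydef}[Critical radius]\label{def:radius}
Let $\eps=\min\{1,\sqrt{m/(pn)}\}$. For $d\in\{K-1,K\}$, the \emph{critical radius} is
\[
\delta_d=\max\big\{\delta\in(0,\eps]\ :\ nf(\delta)^2\le m^K(\eps/\delta)^d\big\}.
\]
\end{mydef}

By continuity the maximum exists, and the inequality is an equality whenever $\delta_d<\eps$. Our main result is the following.

\begin{mythm}\label{thm:lower}
Let $\kappa=\min\{K,\lceil\log_m n\rceil\}$ and $c=2^{-16}$. In each of the following cases, every algorithm has the stated regret on some admissible instance with an exact deterministic oracle, however many oracle calls it makes.
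\begin{enumerate}
\item[(a)] If the oracle is plain, then $Reg(n)\ge c\,\kappa^{-4}\,nf(\delta_K)$. This holds even if the algorithm knows $\calS$ and all triggering sets.
\item[(b)] If the algorithm knows everything about the instance except $\mu$, then $Reg(n)\ge c\,\kappa^{-4}\,nf(\delta_{K-1})$.
\item[(c)] If the algorithm knows everything except $\mu$ but does not use the rewards, then $Reg(n)\ge c\,nf(\eps)$, already on instances of arity $1$.
\end{enumerate}
\end{mythm}

We next describe the algorithm that matches (a) and (b). For each arm $i$ it keeps an interval $[\ell_i,\ell_i+w_i]$, initially $[0,1]$. Whenever the number $T_i$ of observations of $i$ reaches one of the values $1,2,4,\dots$, the interval is reset to
\[
\big[\hat\mu_i-\sqrt{\lambda/T_i},\ \hat\mu_i+\sqrt{\lambda/T_i}\big]\cap[0,1],
\]
where $\hat\mu_i$ is the empirical mean. Let $W_t=\max_{i\in\tilde S_t}w_i$, using the widths at the start of round $t$. An empty maximum is $0$.

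Put $d=K$ for a plain oracle and $d=K-1$ for a valued one, and set
\[
\delta=\delta_d,\qquad M=\lfloor\eps/\delta\rfloor,\qquad \eta=\lambda^{3/2}f(\delta).
\]
CUCB queries the top corner of the box formed by the intervals. Our algorithm instead cuts each interval into $M$ parts and lets the rewards decide among them.

\begin{mydef}[Candidates and claims]\label{def:claims}
For $A\subseteq[m]$ with $|A|=K$ and $j\in[M]^A$, the \emph{grid point} $x^{A,j}$ has coordinates $\ell_i+j_iw_i/M$ for $i\in A$, and $0$ elsewhere.

For a plain oracle, a \emph{candidate} of $A$ is a single grid point. For a valued oracle, it is a diagonal
\[
\{x^{A,j+k\one}:\ k=0,1,\dots,\ j+k\one\in[M]^A\},\qquad\text{where } \min_i j_i=1 .
\]
A \emph{claim} consists of a candidate and a \emph{target} $v\in\{0,\eta,2\eta,\dots\}\cap[0,1]$. It carries a play count $u$ and a shortfall $D$, both initially $0$. It is \emph{refuted} if $D>\sqrt{6\lambda u}$.
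\end{mydef}

In both cases the candidates of $A$ partition its grid, and there are at most $KM^d$ of them.

To \emph{execute} a claim with a plain oracle, we call the oracle afresh at the grid point and play its answer. With a valued oracle, we first query the highest point of the diagonal, and play the answer if its value is below $v$. Otherwise we use bisection to find a point whose answer has value at least $v$, and which either is the lowest point or has a predecessor whose answer had value below $v$. We play the answer at that point. Bisection finds such a point even if the reported values are not monotone.

\begin{algorithm}[t]
\caption{Grid-CUCB.}\label{alg:grid}
\begin{algorithmic}[1]
\STATE Initialize the intervals. If $\delta<\eps$, create all claims.
\FOR{$t=1,\dots,n$}
\IF{$\delta=\eps$}
\STATE Play the oracle's answer at $(\ell_i+w_i)_{i\in[m]}$, and update the intervals.
\ELSE
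\STATE Execute an unrefuted claim with the largest target $v$.
\STATE Set $b_t=f(W_t/M)$. For this claim, set $u\leftarrow u+1$ and $D\leftarrow D+v-R_t-b_t$.
\STATE Update the intervals. For every $A$ that contains an arm whose interval was reset, replace all claims of $A$ by new ones on the new grid.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{mythm}\label{thm:upper}
On every admissible instance, Algorithm~\ref{alg:grid} satisfies
\[
Reg(n)\le 25\,\lambda^{3/2}\,nf(\delta_d).
\]
With a plain $(\alpha,\beta)$-oracle, $d=K$ and the algorithm makes one call per round. With a valued $\alpha$-oracle, $d=K-1$ and it makes at most $1+\lceil\log_2M\rceil$ calls per round.
\end{mythm}

Since $\kappa\le\lceil\log_m n\rceil$, the two theorems match up to logarithmic factors, uniformly in $K$, $p$ and $f$. The minimax regret is $\tilde\Theta(nf(\delta_K))$ with a plain oracle. It is $\tilde\Theta(nf(\delta_{K-1}))$ with a valued oracle, and also when the instance is known.

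\subsection{Proof of the Theorems}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

If $K>\kappa$, then $m^\kappa\ge n\ge nf(\eps)^2$, so the critical radii equal $\eps$ both for arity $K$ and for arity $\kappa$. We may therefore assume that $K=\kappa$, and hence that $m^K<mn$.

Let $d=K$ in case (a) and $d=K-1$ in case (b), and write $\delta=\delta_d$. Define
\[
g=\max\Big\{1,\Big\lfloor\frac m{2K}\Big\rfloor\Big\},\qquad
L=\Big\lceil\frac{16K^2\eps}{\delta}\Big\rceil,\qquad
s=\frac{\eps}{32K^2L},\qquad \Delta=\frac{f(s)}{16}.
\]
Then $g\ge m/(4K)$, $Kg\le m$ and $\delta/(544K^4)\le s\le\delta$.

We use $K$ groups of $g$ base arms, written $(j,k)$ with $j\in[K]$ and $k\in[g]$. The remaining arms are never triggered. A super arm is a pair $(a,z)$. The vector $a\in[g]^K$ picks one arm from each group, and $z\in\mathbb Z^K$ gives a threshold for each. With probability $p$ the super arm triggers all the arms $(j,a_j)$, and otherwise it triggers none. The triggering, the outcomes and the reward are independent, and the outcomes and the reward are Bernoulli.

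\begin{mydef}[Threshold rewards]
Let $\phi(u)=\min\{\Delta,f(\max\{u,0\})\}$ and
\[
\psi_{a,z}(x)=\min_{j\in[K]}\ \phi\big(x_{(j,a_j)}-\tfrac12-(z_j-1)s\big).
\]
For $\theta=(a^*,z^*)$ with $z^*\in[2KL]^K$, let $\mu^\theta$ give mean $\frac12+z^*_js$ to arm $(j,a^*_j)$ for each $j$, and mean $\frac12$ to all other arms.
\end{mydef}

By \eqref{eq:concave}, the function $\frac12+\psi_{a,z}$ satisfies all three admissibility conditions. Every mean in $\mu^\theta$ is within $2KLs=\eps/(16K)$ of $\frac12$. Since $\phi(u)=0$ for $u\le0$ and $\phi(u)=\Delta$ for $u\ge s$, every integer vector $z\ge\one$ satisfies
\begin{equation}\label{eq:psi}
\psi_{a,z}(\mu^\theta)=\Delta\cdot\I\{a=a^*,\ z\le z^*\}.
\end{equation}

\begin{mydef}[Hard family]
A \emph{hard family} is a collection of admissible instances of the above form, indexed by $\theta\in\Theta=[g]^K\times Z$, where $Z\subseteq[2KL]^K$ and $|Z|=L^d$. The instances have the same set $\calS$ and a common exact deterministic oracle. Instance $\theta$ has mean vector $\mu^\theta$, under which each $S$ has expected reward $\frac12+\Delta\,\I\{S\in\calG_\theta\}$. The sets $\calG_\theta\subseteq\calS$ are nonempty and pairwise disjoint.
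\end{mydef}

If the reward function is the same in all instances, monotonicity forces the vectors $\mu^\theta$ to be pairwise incomparable. This costs one dimension.

\begin{mylem}[Known reward function]\label{lem:known}
For $d=K-1$ there is a hard family whose instances differ only in their mean vectors.
\end{mylem}

\begin{proof}
Let
\[
Z=\Big\{z\in\mathbb Z^K:\ z_1,\dots,z_{K-1}\in[L],\ \sum_{j=1}^Kz_j=KL\Big\}.
\]
Then $Z\subseteq[KL]^K$ and $|Z|=L^{K-1}$. Take $\calS=\Theta$ and $r_x(a,z)=\frac12+\psi_{a,z}(x)$. The oracle returns the first maximizer in a fixed order, together with its value. All vectors in $Z$ have the same sum, so $z\le z^*$ implies $z=z^*$. By \eqref{eq:psi}, $\calG_\theta=\{\theta\}$.
\end{proof}

With a plain oracle the reward function may depend on $\theta$, provided that the oracle's answers do not. This recovers the lost dimension.

\begin{mylem}[Unknown reward function]\label{lem:plain}
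For $d=K$ there is a hard family with a plain oracle.
\end{mylem}

\begin{proof}
Let $\calS=[g]^K\times\{0,1,\dots,2L\}^K$ and $Z=\{2,4,\dots,2L\}^K$. Writing $\vee$ for the coordinatewise maximum, define the rewards of instance $\theta=(a^*,z^*)$ by
\[
r^\theta_x(a,z)=\tfrac12+\I\{z\ge z^*-\one\}\cdot\psi_{a,\,z\vee z^*}(x).
\]
This instance is admissible. By \eqref{eq:psi}, $\calG_\theta=\{(a^*,z):z^*-\one\le z\le z^*\}$. These sets are disjoint because the coordinates of $z^*$ are even.

On input $x$, the oracle lets $a_j$ be the first arm of group $j$ with the largest coordinate. It lets $z_j$ be $\lfloor(x_{(j,a_j)}-\frac12)/s\rfloor$ clipped to $[0,2L]$, and returns $(a,z)$. This rule does not depend on $\theta$. We check that it is exact for every $\theta$. By the choice of $a$, no super arm has expected reward above $\frac12+\psi_{a,z^*}(x)$ at $x$.

Suppose first that $z_j\le z^*_j-2$ for some $j$. Then $z_j<2L$, so
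\[
x_{(j,a_j)}<\tfrac12+(z_j+1)s\le\tfrac12+(z_j^*-1)s .
\]
Hence $\psi_{a,z^*}(x)=0$, and every super arm is optimal at $x$.

Otherwise $z\ge z^*-\one$. We compare $\psi_{a,z\vee z^*}(x)$ and $\psi_{a,z^*}(x)$ term by term. If $z_j\le z_j^*$, their $j$-th terms are identical. If $z_j>z_j^*$, then $z_j>0$, so $x_{(j,a_j)}\ge\frac12+z_js$ and both terms equal $\Delta$. Thus $r^\theta_x(a,z)=\frac12+\psi_{a,z^*}(x)$, which is optimal.
\end{proof}

We use the following standard facts \citep[see][Chapters 14 and 15]{LS20}.

\begin{myfact}[Divergence decomposition and Pinsker's inequality]\label{fact:kl}
Run one algorithm for $n$ rounds in two environments with the same oracle, in which playing $S$ gives feedback with laws $P^S$ and $Q^S$. The laws $P$ and $Q$ of the two histories satisfy $\KL(P\|Q)=\E_P\sum_{t}\KL(P^{S_t}\|Q^{S_t})$. Every function $Y\in[0,n]$ of the history satisfies $\E_QY\le\E_PY+n\sqrt{\KL(P\|Q)/2}$.
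\end{myfact}

\begin{mylem}[Regret on a hard family]\label{lem:average}
Every algorithm has regret at least $n\Delta/4$ on some instance of a hard family.
\end{mylem}

\begin{proof}
We first count the instances. We have $2d\ge K$ unless $(K,d)=(1,0)$. In every case, therefore,
\begin{equation}\label{eq:count}
|\Theta|=g^KL^d\ge(4K)^{2d-K}\,m^K(\eps/\delta)^d\ge\tfrac14\,m^K(\eps/\delta)^d\ge\tfrac14\,nf(\delta)^2 .
\end{equation}
Also $|\Theta|\ge2$. For $d\ge1$ this follows from $L\ge16$, and for $d=0$ from $g=\lfloor m/2\rfloor\ge2$.

Let $P_0$ be the environment with the same oracle and triggering, in which all outcomes and rewards are independent fair coins. For $0\le u\le\frac14$, the divergence of $\mathrm{Ber}(\frac12)$ relative to $\mathrm{Ber}(\frac12+u)$ is $-\frac12\ln(1-4u^2)\le4u^2$. For $S=(a,z)$ and $\theta=(a^*,z^*)$ this gives
\[
\KL(P_0^S\|P_\theta^S)\le 4p\Big(\frac{\eps}{16K}\Big)^2\sum_{j=1}^K\I\{a_j=a_j^*\}+4\Delta^2\,\I\{S\in\calG_\theta\}.
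\]
Average over $\theta$, and use $g\ge m/(4K)$, $\Delta\le f(\delta)/16$ and \eqref{eq:count}. For every $S$ we get
\begin{equation}\label{eq:avgkl}
\frac1{|\Theta|}\sum_\theta\KL(P_0^S\|P_\theta^S)\le\frac{p\eps^2}{64Kg}+\frac{4\Delta^2}{|\Theta|}\le\frac1{16n}+\frac1{16n}.
\end{equation}
By Fact~\ref{fact:kl}, the average of $\KL(P_0\|P_\theta)$ is at most $\frac18$.

Let $N_\theta$ be the number of rounds in which a member of $\calG_\theta$ is played. Disjointness gives $\sum_\theta N_\theta\le n$. By Fact~\ref{fact:kl} and Jensen's inequality,
\[
\frac1{|\Theta|}\sum_\theta\E_\theta N_\theta\le\frac n{|\Theta|}+\frac n4\le\frac{3n}4 .
\]
The regret on instance $\theta$ is $\Delta(n-\E_\theta N_\theta)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:concave},
\[
\frac{n\Delta}4=\frac{nf(s)}{64}\ge\frac{nf(\delta)}{64\cdot544\,K^4}\ge cK^{-4}nf(\delta).
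\]
So (a) follows from Lemmas~\ref{lem:plain} and~\ref{lem:average}, and (b) from Lemmas~\ref{lem:known} and~\ref{lem:average}.

For (c), use the family of Lemma~\ref{lem:known} with $K=1$ and with $\eps$ in place of $\delta$, and delete the rewards from the history. The second term of \eqref{eq:avgkl} disappears. That term was the only place where \eqref{eq:count} was used, so the rest of the proof is unchanged.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{myfact}[Azuma--Hoeffding inequality]\label{fact:azuma}
Let $Y_1,Y_2,\dots$ be an adapted sequence. Suppose that, conditionally on the past, each $Y_j$ has mean at most $0$ and lies in an interval of length $h$. Then $\Pr\{Y_1+\dots+Y_u\ge y\}\le\exp(-2y^2/(uh^2))$ for all $u\ge1$ and $y>0$.
\end{myfact}

We apply this to the successive observations of one arm, and to the successive plays of one claim. A sequence that ends early is padded with zeros.

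\begin{mylem}[Confidence intervals]\label{lem:intervals}
With probability at least $1-1/n$, every interval contains its mean throughout the run. Moreover, $\E\sum_{t=1}^nW_t\le9n\eps\sqrt\lambda$.
\end{mylem}

\begin{proof}
By Fact~\ref{fact:azuma}, the interval of a given arm after a given number of observations fails with probability at most $2e^{-2\lambda}$. There are at most $mn$ such intervals, and $2mn\,e^{-2\lambda}\le1/n$.

The second statement is trivial if $\eps=1$, so assume $m/p=n\eps^2$. The last reset of arm $i$ used at least $T_i/2$ observations, so $w_i\le\min\{1,\sqrt{8\lambda/T_i}\}$ at all times.

Call round $t$ \emph{wide} if $W_t>4\eps\sqrt\lambda$. In a wide round, let $i_t$ be the first arm of $\tilde S_t$ with width $W_t$. Its count is below $1/(2\eps^2)$. Given the past and $S_t$, it is triggered with probability at least $p$, and each triggering increases its count. Hence
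\begin{align*}
\E\sum_{t\text{ wide}}W_t&\le\frac1p\,\E\sum_{t\text{ wide}}W_t\,\I\{i_t\text{ is triggered}\}\\
&\le\frac mp\Big(1+\sum_{1\le T<1/(2\eps^2)}\sqrt{8\lambda/T}\Big)
\le n\eps^2\Big(1+\frac{4\sqrt\lambda}{\eps}\Big)\le5n\eps\sqrt\lambda .
\end{align*}
The other rounds contribute at most $4n\eps\sqrt\lambda$.
\end{proof}

For the next two lemmas assume $\delta<\eps$ and $\eta<1$. By Definition~\ref{def:radius},
\begin{equation}\label{eq:balance}
m^KM^d\le nf(\delta)^2,\qquad \eps/M\le2\delta,\qquad 1/\eta\le\sqrt n .
\end{equation}
Fix an optimal super arm $S^*$, and a set $A^*$ of $K$ arms that contains the coordinates on which its reward depends. Let $v^*$ be the largest target that is at most $\alpha\beta\,\opt_\mu$.

\begin{mydef}[True claim]
Suppose that the claims of $A^*$ are created at a time when the intervals of the arms in $A^*$ contain their means. Let $x^\circ$ be the smallest grid point of $A^*$ with $x^\circ_i\ge\mu_i$ for all $i\in A^*$. The claim with target $v^*$ whose candidate contains $x^\circ$ is called \emph{true}.
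\end{mydef}

The intervals of $A^*$ do not change while this claim exists.

\begin{mylem}[True claims survive]\label{lem:true}
With probability at least $1-1/n$, no true claim is ever refuted.
\end{mylem}

\begin{proof}
We make two observations. First, if $x\ge x^\circ$, then monotonicity and the choice of $A^*$ give
\begin{equation}\label{eq:above}
\opt_x\ge r_x(S^*)\ge r_\mu(S^*)=\opt_\mu .
\end{equation}
Second, if $x\le x^\circ$, then $x_i-\mu_i\le w_i/M$ for every $i\in[m]$. Writing $\wedge$ for the coordinatewise minimum, we get, whichever super arm $S_t$ is played,
\begin{equation}\label{eq:below}
r_\mu(S_t)\ge r_{x\wedge\mu}(S_t)\ge r_x(S_t)-b_t .
\end{equation}

Suppose a true claim is executed in round $t$. We show that $R_t+b_t$ has mean at least $v^*$, conditionally on the earlier rounds.

A plain oracle is called at $x^\circ$. Since rewards are nonnegative, the conditional mean of $r_{x^\circ}(S_t)$ is at least $\alpha\beta\,\opt_{x^\circ}$. The assertion follows from \eqref{eq:above} and \eqref{eq:below}.

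For a valued oracle, \eqref{eq:above} shows that the reported value is at least $\alpha\,\opt_\mu\ge v^*$ at every point $x\ge x^\circ$ of the diagonal, including the highest. Bisection therefore selects a point $x$ with $r_x(S_t)\ge v^*$. Either $x$ is the lowest point, or its predecessor had value below $v^*$ and so lies strictly before $x^\circ$. In both cases $x\le x^\circ$, and \eqref{eq:below} gives the assertion.

The increments $v^*-R_t-b_t$ of the shortfall thus have conditional mean at most $0$, and they lie in $[v^*-2,v^*]$. By Fact~\ref{fact:azuma}, a given true claim is refuted at its $u$-th play with probability at most $e^{-3\lambda}\le n^{-3}$. At most $n$ true claims are available during the run, and $u\le n$. A union bound finishes the proof.
\end{proof}

A false claim may be played many times. However, its reward plus bonus stays close to its target until it is refuted, and that target is never too low.

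\begin{mylem}[Cost of all claims]\label{lem:cost}
If every executed claim has target at least $v^*$, then
\[
\sum_{t=1}^n\big(\alpha\beta\,\opt_\mu-R_t-b_t-2\eta\big)\le12\,n\eta .
\]
\end{mylem}

\begin{proof}
Consider a claim with target $v=v^*+k\eta$, $k\ge0$, that is played $u\ge1$ times. It was unrefuted before its last play, so its final shortfall is at most $\sqrt{6\lambda u}+1$. Since $\alpha\beta\,\opt_\mu\le v^*+\eta$, its rounds contribute at most
\[
\sqrt{6\lambda u}+1-(k+1)\eta u\le\frac{3\lambda}{2(k+1)\eta}+1 .
\]
There are at most $2/\eta\le2\sqrt n$ targets, so $\sum_k1/(k+1)\le1+\ln(2\sqrt n)\le2\lambda$. All the claims of one candidate therefore contribute at most $(3\lambda^2+2)/\eta\le4\lambda^2/\eta$.

Each interval is reset at most $1+\log_2n$ times. So each set $A$ has at most $1+K(1+\log_2n)\le K\log_2(4n)\le\frac32K\lambda$ grids during the run. As $\binom mKK^2\le2m^K$, the number of candidates ever created is at most
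\[
\binom mK\cdot\tfrac32K\lambda\cdot KM^d\le3\lambda\,m^KM^d\le3\lambda\,nf(\delta)^2,
\]
by \eqref{eq:balance}. The total contribution is at most $12\lambda^3nf(\delta)^2/\eta=12n\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $\delta=\eps$. The algorithm is then a version of CUCB, and we use the usual optimism argument. Let $x$ be the query in round $t$. Given the past, $r_x(S_t)$ has mean at least $\alpha\beta\,\opt_x$. If all current intervals contain their means, then $\opt_x\ge\opt_\mu$ and $r_\mu(S_t)\ge r_x(S_t)-f(W_t)$. Otherwise we still have $\opt_x\ge\opt_\mu-f(1)$ and $r_\mu(S_t)\ge r_x(S_t)-f(1)$. By Lemma~\ref{lem:intervals}, Jensen's inequality and $f(1)\le f(\eps)/\eps\le nf(\eps)$,
\[
Reg(n)\le nf(9\eps\sqrt\lambda)+2f(1)\le(9\sqrt\lambda+2)\,nf(\eps).
\]

Now let $\delta<\eps$. The claimed bound is $25n\eta$, which is trivial if $\eta\ge1$, so let $\eta<1$. By Lemma~\ref{lem:intervals}, Jensen's inequality and \eqref{eq:balance},
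\[
\E\sum_{t=1}^nb_t\le nf\big(9\eps\sqrt\lambda/M\big)\le18\sqrt\lambda\,nf(\delta)\le9n\eta .
\]
By Lemmas~\ref{lem:intervals} and~\ref{lem:true}, with probability at least $1-2/n$ an unrefuted true claim is available in every round. Lemma~\ref{lem:cost} then applies. On the remaining event, the sum in that lemma is at most $n$. Since $\E R_t=\E\,r_\mu(S_t)$ and $n\eta\ge1$,
\[
Reg(n)\le12n\eta+2+2n\eta+9n\eta\le25n\eta .\qedhere
\]
\end{proof}

\subsection{Discussions}

\paragraph{Bounding the number of super arms.}
Suppose the instance is known and has at most $N$ super arms, where $N\ge m$. The minimax regret is then
\[
\tilde\Theta\big(\min\{nf(\delta_{K-1}),\ \sqrt{Nn}\}\big).
\]
For the upper bound, use either Theorem~\ref{thm:upper} or an $N$-armed bandit algorithm with regret $O(\sqrt{Nn})$ \citep{AB09}.

For the lower bound, take the family of Lemma~\ref{lem:known}. If $|\Theta|>N$, keep only $\lfloor N/g\rfloor$ orbits of the map that adds $1$ modulo $g$ to every coordinate of $a$, and let $\Delta=\min\{f(s),\sqrt{N/n}\}/16$. Between $N/2$ and $N$ instances and super arms remain, and each $a_j^*$ is still uniform. So \eqref{eq:avgkl} and the rest of the proof remain valid.

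When $N\le m^K$, the rate equals $\min\{nf(\eps),\sqrt{Nn}\}$. In that range, the better of CUCB and the algorithm that ignores all structure is optimal. The intermediate exponents require many super arms that depend on the same means, as with the transmission rates in the introduction.

\paragraph{Unbounded rewards.}
The improvement over CUCB needs some control of the reward noise. In the instance used for Theorem~\ref{thm:lower}(c), pay $nR_t$ with probability $1/n$ and nothing otherwise. The expected rewards do not change, and the second term of \eqref{eq:avgkl} becomes at most $4\Delta^2/n\le1/(16n)$. So if the range of the rewards is unrestricted, the lower bound $c\,nf(\eps)$ holds for every algorithm.

\section{Applications}\label{sec:app}

We now evaluate the critical radius in the two cases raised by \citet{CWYW16}. We then show that the lower bounds hold in the most restrictive reading of their model.

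\subsection{Power-law smoothness functions}

Let $f(u)=\min\{1,\gamma u^\omega\}$ with $\gamma>0$ and $\omega\in(0,1]$, and put
\[
U=\gamma n\eps^\omega,\qquad B=\sqrt{m^Kn}.
\]
For $n\ge m/p$ we have $U=\gamma(m/p)^{\omega/2}n^{1-\omega/2}$. This is the leading term in Theorem~2 of \citet{CWYW16}, without its constant and logarithm.

If $U\le B$, then $\delta_d=\eps$. Otherwise, apart from the cap on $f$, the equation for $\delta_d$ reads $U(\delta/\eps)^\omega=B(\eps/\delta)^{d/2}$. Solving it, and noting that the cap only truncates the result at $n$, we obtain
\begin{equation}\label{eq:power}
nf(\delta_d)=\min\Big\{n,\ U,\ U^{\frac d{d+2\omega}}B^{\frac{2\omega}{d+2\omega}}\Big\}.
\end{equation}
Thus, whenever the bound $U$ is nontrivial, it is minimax optimal up to logarithmic factors if $U\le B$. If $U>B$, it is too large by a factor $(U/B)^{2\omega/(d+2\omega)}$. For $\gamma=p=1$ and $\omega<1$, the change occurs at the horizon
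\[
n=m^{(K-\omega)/(1-\omega)} .
\]
By Theorem~\ref{thm:lower}(c), the loss beyond this horizon belongs to CUCB itself and not to its analysis.

For fixed $m$, $K$, $p$ and $\gamma$, the exponent of $n$ in \eqref{eq:power} is $\frac12+\frac{1-\omega}2\cdot\frac d{d+2\omega}$. The following table lists it for $\omega=\frac12$.
\begin{center}
\begin{tabular}{l|cccc}
 & $K=1$ & $K=2$ & $K=3$ & $K\to\infty$\\\hline
CUCB & $3/4$ & $3/4$ & $3/4$ & $3/4$\\
optimal with a plain oracle & $5/8$ & $2/3$ & $11/16$ & $3/4$\\
optimal with a valued oracle or a known instance & $1/2$ & $5/8$ & $2/3$ & $3/4$
\end{tabular}
\end{center}

\subsection{Dependence on the triggering probability}

Let $\gamma=\omega=1$ and $n\ge m/p$. By \eqref{eq:power}, the minimax regret is, up to logarithmic factors,
\[
\begin{cases}
\sqrt{mn/p}, & \text{if } p\ge m^{-(K-1)},\\[3pt]
\sqrt n\cdot m^{\frac K{d+2}}\,(m/p)^{\frac d{2d+4}}, & \text{if } p<m^{-(K-1)}.
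\end{cases}
\]
The first line shows that the factor $p^{-1/2}$ can be necessary even with $0$-$1$ rewards. The second shows that, for every fixed $m$ and $K$, it ceases to be necessary as $p$ decreases.

The instance of \citet{WC17} has arity $1$ and pays $X_i/p$ when arm $i$ is triggered with outcome $X_i$. For known instances of arity $1$ with rewards in $[0,1]$, the minimax regret is $\tilde\Theta(\sqrt{mn})$ for all $p$. So the large range of their rewards is essential.

For $p\le m/n$ we have $\eps=1$, and the dependence on $p$ ends. With $m$ and $K$ fixed, \eqref{eq:power} then has order $n^{(d+1)/(d+2)}$, the rate of a $d$-dimensional Lipschitz bandit.

\subsection{Rewards determined by the observed outcomes}\label{sec:strict}

Call an instance \emph{strict} if its super arms are distinct sets of base arms, further arms are triggered by the outcomes of arms already played, and the reward of each super arm is a fixed function of the observed outcomes. A strict instance has at most $2^m$ super arms. Regret polynomially larger than $\sqrt n$ therefore requires $m=\Omega(\log n)$ when $\calS$ is known. That many arms are also sufficient.

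\begin{mylem}[Strict instances]
If $m\ge26\log_2(mn)$, then parts (a) and (b) of Theorem~\ref{thm:lower} hold on strict instances with $0$-$1$ rewards, even if the map from outcomes to rewards is known.
\end{mylem}

\begin{proof}
As before, assume $K=\kappa$, so that $m^K<mn$. We have $m^K(\eps/\delta)^d\le mn$. This is clear if $\delta=\eps$, and otherwise the left side equals $nf(\delta)^2$. Since $35K^2\le m^5$, both hard families satisfy
\[
|\calS|\le g^K(2L+1)^d\le(35K^2)^K\,m^K(\eps/\delta)^d\le(mn)^6 .
\]
Let $q=\lceil6\log_2(mn)\rceil$. The construction uses $Kg\le m/2$ arms, so $2q+1\le m/2$ further arms are available.

One of them is a \emph{coin}, an independent Bernoulli arm with mean $p$. The other $2q$ are \emph{tags}. Give each $S\in\calS$ its own set $H_S$ of $q$ tags. The new super arm for $S=(a,z)$ consists of $H_S$ and the coin. It triggers the arms $(j,a_j)$ exactly when the coin shows $1$.

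Each tag $k$ holds one bit $Y_{k,S}$ for every $S\in\calS$. Its outcome is the integer with these binary digits, divided by $2^{|\calS|}-1$. Under mean vector $x$, the bits are drawn as follows, independently for each $S$ and independently of the other arms. Draw $\xi_S\sim\mathrm{Ber}(r_x(S))$, and then draw $(Y_{k,S})_k$ uniformly subject to
\[
\bigoplus_{k\in H_S}Y_{k,S}=\xi_S .
\]
Define the reward of $S$ to be this parity. It is a fixed function of the observed outcomes, and its mean is $r_x(S)$.

Since $q\ge2$, each tag alone holds uniform bits, so its mean is $\frac12$. The expected rewards and the oracle ignore the coordinates of the coin and the tags. The instance therefore remains admissible with arity $K$, and the oracle remains exact.

If $S'\ne S$, then $H_{S'}\not\subseteq H_S$, so the bits $(Y_{k,S'})_{k\in H_S}$ are uniform and independent of $\xi_{S'}$. Hence the outcomes of the tags in $H_S$ can be simulated from the reward $\xi_S$ alone, without knowing the instance. The coin's outcome is determined by whether the arms were triggered. Every algorithm for the new instances thus gives an algorithm for the old ones with the same regret.
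\end{proof}

For constant $K$, taking $m=\Theta(\log n)$ changes \eqref{eq:power} only by logarithmic factors. All the minimax exponents above therefore occur on strict instances.

\section{Conclusion}\label{sec:conclude}

We have determined the minimax regret of monotone CMAB with bounded, observed rewards, up to logarithmic factors, for every concave smoothness function. The bound of CUCB is optimal while it is below $\sqrt{m^Kn}$. Beyond that point the rewards allow a polynomial improvement, whose size depends on whether the oracle reports its objective value.

Several questions remain. Our bounds differ by a factor $O(\kappa^4\ln^{3/2}(mn))$. Unlike CUCB, Algorithm~\ref{alg:grid} uses $f$, $K$, $p$ and the triggering sets of the super arms it plays, and we do not know the optimal regret without this information. Our results concern the worst case over all admissible instances, and give no improvement over CUCB when $K\ge\log_m n$, as is typical in coverage and influence maximization. Finally, one may ask how far observed rewards can improve the distribution-dependent bound.

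\end{document}
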